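# The Limits of Teaching via Demonstrations: Minimax Rates for Feature Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much any curriculum can speed up the linear MaxEnt-IRL learner studied by Yengera, Devidze, Kamalaruban and Singla. We consider finite-horizon MDPs with trajectory features in the unit ball, a target parameter of norm at most $B$, and learning rates at most one. The learner starts at zero and projects onto a ball of radius $r\in[3B,\infty]$. After $T\ge B^2\ge1$ demonstrations, the optimal worst-case error in feature expectations is

$$\frac{\sqrt B}{T^{3/4}}+\frac{B}{r\sqrt T},$$

up to a squared logarithm of $T$ and the size of the MDP, and a squared horizon when transitions are stochastic. The lower bound uses $O(T)$ features and holds for every sequence of demonstrations. The upper bound is attained by a new teacher that knows the learner's update rule, under a fixed step-decay schedule. For constant $B$ and horizon, an unconstrained learner therefore needs $\widetilde\Theta(\epsilon^{-4/3})$ demonstrations in the worst case. In contrast, every curriculum that always prefers demonstrations that are easier for the teacher and at least as hard for the learner needs $\Omega(\epsilon^{-2})$.

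## 1 Introduction

An imitation learner acquires a behavior by observing it, and a teacher who selects the demonstrations can shorten this process. Teaching via Demonstrations studies how to make this selection, either in a single batch [1, 2] or in response to the learner's progress [3, 4].

Yengera et al. [4] proposed a simple interactive curriculum, CUR, for Maximum Causal Entropy Inverse Reinforcement Learning (MaxEnt-IRL) and Cross-Entropy Behavioral Cloning (CrossEnt-BC). They showed that, to first order, a single update makes more progress on a demonstration that is easy for the teacher and hard for the learner. CUR maximizes the ratio of these two difficulties. For MaxEnt-IRL, they also stated an $O(\log(1/\epsilon))$ bound under a richness condition on the demonstrations. This leaves open what can be guaranteed without richness, and whether ranking by difficulty attains that guarantee.

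We answer both questions for the objective of matching feature expectations [5]. Our setting has a finite horizon, trajectory features in the unit ball, learning rates in $[0,1]$, initial parameter zero, target norm at most $B$, projection radius $r\ge B$, and $T\ge B^2\ge1$ demonstrations. We make three contributions.

1. **A lower bound for all teachers.** On an instance with $O(T)$ actions and features, every curriculum leaves error $\Omega(\sqrt B\,T^{-3/4}+B/(r\sqrt T))$, for both learner models. On a larger instance, the second term also bounds the value gap for a single known reward (Theorem 1).
2. **A matching teacher.** For MaxEnt-IRL with $r\ge3B$ and a step-decay schedule, a teacher that knows the update rule attains this rate in every MDP. It loses a squared logarithm, and a squared horizon when transitions are stochastic (Theorem 2).
3. **The cost of ranking by difficulty.** CUR, every other curriculum that is monotone in the two difficulty scores, and the greedy omniscient teacher have worst-case error $\Omega(B/\sqrt T)$, whatever the learning rates. For CUR with the MaxEnt-IRL learner in deterministic MDPs, this is tight (Theorem 3).

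These results determine how far CUR can be improved in the worst case. Take deterministic transitions and constant $B$. For an unconstrained learner, the number of demonstrations can be reduced from $\epsilon^{-2}$ to $\epsilon^{-4/3}$ and no further, up to logarithms. For a learner with constant projection radius, only a constant factor can be gained.

### 1.1 Comparison to Existing Guarantees for Teaching Gradient Learners

Liu et al. [6] introduced the omniscient teacher (OMN), which greedily minimizes the distance to the target parameter. Kamalaruban et al. [3] adapted it to MaxEnt-IRL. Their logarithmic bounds assume that suitable gradients are available at every step. Our upper bound needs no such assumption. Our lower bound shows that no choice of teacher makes a logarithmic bound hold uniformly over instances.

There is no conflict with Theorem 2 of [4], whose constants depend on the instance. Moreover, its proof assumes, in its own notation, that $\eta_{\max}(\Delta+L)\le\epsilon^2\beta^2/4$ with $\beta\le\min\{1,\eta_{\max}L/\|\theta^*-\theta_1\|\}$. These conditions imply $\epsilon^2\ge4\|\theta^*-\theta_1\|$, so that proof does not cover small $\epsilon$.

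Lessard et al. [7] treated the teaching of a least-squares learner as an optimal control problem and exhibited instances where greedy teaching is substantially suboptimal. We identify the worst-case exponents for imitation learners. We know of no earlier matching bounds over all curricula for these learners.

### 1.2 Additional Related Work on Example Selection

**Discrepancy and ordering.** Our teacher biases its samples against its accumulated error. This idea comes from online thinning [8] and the self-balancing walk of Alweiss, Liu and Sawhney [9], and Lemma 3 adapts the latter. Balancing has been used to order examples for stochastic gradient descent [10, 11]. Cha et al. [12] proved lower bounds for arbitrary orderings with a constant step size. Those methods visit each example once per epoch. A teacher may omit or repeat examples, and our lower bound also permits varying step sizes.

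**Other complexity measures.** Lower bounds on the teaching dimension of linear learners [13] concern a learner that solves a batch optimization problem exactly. Recent minimax rates for IRL [14] concern estimation from sampled demonstrations. In our problem the teacher knows the target, and the obstacle is the learner's update rule.

## 2 Formal Problem Setup

We use the undiscounted, finite-horizon version of the setting of [4].

**Environment.** The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, transitions $\mathcal T$, a start state $s_0$, and horizon $H$. The time step is part of the state. Features $\phi(s,a)\in\mathbb R^d$ satisfy $\|\phi(s,a)\|\le1/H$, and $d$ is unrestricted. A demonstration is any feasible trajectory $\xi$. Its feature vector $\mu^\xi=\sum_\tau\phi(s_\tau,a_\tau)$ has norm at most one. For a distribution $q$ over demonstrations, we write $\mu(q)=\mathbb E_q[\mu^\xi]$.

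**Learner model.** The MaxEnt-IRL policy [15] is $\pi_\theta(a|s)=\exp(Q_\theta(s,a)-V_\theta(s))$, where

$$Q_\theta(s,a)=\langle\theta,\phi(s,a)\rangle+\sum_{s'}\mathcal T(s'|s,a)V_\theta(s'),\qquad V_\theta(s)=\log\sum_a\exp Q_\theta(s,a),$$

and $V_\theta=0$ after the last step. Let $P_\theta$ be its trajectory distribution and let $\mu_\theta=\mu(P_\theta)$. The learner starts at $\theta_1=0$. On receiving $\xi_t$, it updates

$$\theta_{t+1}=\mathrm{Proj}_\Theta\big[\theta_t+\eta_t(\mu^{\xi_t}-\mu_{\theta_t})\big],\qquad\Theta=\{\theta:\|\theta\|\le r\}.\tag{1}$$

We allow $r=\infty$. We assume $\eta_t\in[0,1]$. This is the usual range for a $1$-smooth loss, and the convergence proof in [4] imposes it as well.

A *one-step MDP* has $H=1$ and a single decision state. There $\pi_\theta(a)\propto\exp\langle\theta,\phi(a)\rangle$, and the linear CrossEnt-BC learner coincides with (1). All our lower bounds use one-step MDPs, so they apply to both learners.

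**Teaching objective.** The target policy is $\pi^E=\pi_{\theta^*}$, with $\|\theta^*\|\le B\le r$. It generates every feasible trajectory with positive probability. We measure the final policy $\pi^L=\pi_{\theta_{T+1}}$ by

$$\mathrm{Gap}:=\|\mu_{\theta^*}-\mu_{\theta_{T+1}}\|=\max_{\|w\|\le1}\big|V_w^{\pi^E}-V_w^{\pi^L}\big|,$$

where $V_w^\pi$ is the value of $\pi$ for the reward $\langle w,\phi\rangle$. This is the objective of [4], imposed for all normalized linear rewards at once. Lemma 2 gives $\mathrm{Gap}\le\|\theta^*-\theta_{T+1}\|$, so our lower bounds also hold for parameter distance. Throughout, $B\ge1$ and $T\ge B^2$.

**Existing teachers.** The difficulty score of [4] is $\Psi_\theta(\xi)=1/\prod_\tau\pi_\theta(a_\tau|s_\tau)$. Write $\Psi^E=\Psi_{\theta^*}$ and $\Psi^L_t=\Psi_{\theta_t}$. CUR maximizes $\Psi^L_t(\xi)/\Psi^E(\xi)$. OMN minimizes $\|\theta^*-\theta_t-\eta_t(\mu^\xi-\mu_{\theta_t})\|$.

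**Definition 1.** A teacher is *monotone* if it never provides $\xi$ when some $\xi'$ satisfies $\Psi^E(\xi')<\Psi^E(\xi)$ and $\Psi^L_t(\xi')\ge\Psi^L_t(\xi)$.

CUR is monotone. So is any teacher that maximizes a score that is strictly decreasing in $\Psi^E$ and nondecreasing in $\Psi^L_t$.

## 3 Curriculum Design using Path Tracking

Our teacher plans a path that the learner could follow if it were shown mixtures of demonstrations. It tracks this path with single demonstrations. It then repairs the tracking error at successively smaller learning rates.

**Notation.** Let $\kappa=2$ for deterministic transitions and $\kappa=2H$ otherwise. Set

$$M=18\log(8|\mathcal S||\mathcal A|T),\qquad K=\kappa M,\qquad\|v\|_\phi=H\max_{s,a}|\langle v,\phi(s,a)\rangle|.$$

Then $K\ge64$ and $|\langle v,\mu^\xi\rangle|\le\|v\|_\phi\le\|v\|$. Let $h_\theta(\xi)=\nabla_\theta\log P_\theta(\xi)$ and $\Sigma_\theta=\mathbb E_{P_\theta}[h_\theta h_\theta^\top]$.

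**Definition 2.** A path $y_0,\dots,y_\ell$ is *$\eta$-admissible* if $y_{t+1}=y_t+\eta(\mu(q_t)-\mu_{y_t})$ for distributions $q_t$ that satisfy $q_t\ge\frac12P_{y_t}$ pointwise.

**Tracking a path.** Suppose that the learner is at $\theta_t=y_t+\eta u_t$. The teacher samples from

$$\tilde q_t(\xi)=q_t(\xi)\Big(1-\frac{\langle u_t,\mu^\xi-\mu(q_t)\rangle}{4M}\Big)+P_{\theta_t}(\xi)-P_{y_t}(\xi).\tag{2}$$

The first term pushes against the accumulated error. The last two terms cancel the nonlinearity of the learner, so that the error obeys an exactly linear recursion.

**Two kinds of path.** The *descent path* toward a distribution $p$ is

$$y_{t+1}=y_t+\tfrac\eta2\big(\mu(p)-\mu_{y_t}\big).$$

It is admissible, with $q_t=\frac12(p+P_{y_t})$.

The *repair path* is used when the learner was meant to reach $y$ but is at $y+x$. Given an integer $n\ge1$, put

$$\lambda=5K/n,\qquad J_y=\lambda(\Sigma_y+\lambda I)^{-1},\qquad f=J_yx.\tag{3}$$

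The path first moves from $y+x$ to $y+f$ in $n$ equal steps. This shrinks the error in the directions that affect feature expectations most. It then takes $n$ descent steps toward $P_y\cdot(1+\langle f,h_y\rangle)$, which corrects the second-order effect of $f$.

**Algorithm 1** (path-tracking curriculum, for $T\ge8$).

1. Set $L=\lceil\frac12\log_2T\rceil$, $n=\lfloor T/(4L)\rfloor$, and
$$\bar\eta_k=2^{-k}\min\Big\{\frac{\sqrt B}{K^2T^{1/4}},\ \frac r{21\sqrt T}\Big\}\qquad(k=0,\dots,L).$$
2. In phase $0$, use learning rate $\bar\eta_0$ and track $T-2nL$ steps of the descent path from $0$ toward $P_{\theta^*}$.
3. In phase $k=1,\dots,L$, let $y$ be the endpoint of the previous path and $y+x$ the learner's parameter. Use learning rate $\bar\eta_k$ and track the repair path.

In each phase the teacher first simulates the learner. It repeats the simulation until the bounds of Lemma 3 hold, with $J$ equal to the matrix in (3) at the endpoint of the current path. This takes at most four attempts in expectation. Only the successful sequence is shown to the learner.

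## 4 Theoretical Analysis of Optimal Teaching

Proofs are given in the Appendix.

### 4.1 Lower Bound for All Teachers

**Theorem 1.** *Let $B\ge1$, $T\ge B^2$ and $r\in[B,\infty]$.*

*(a) There is a one-step MDP with at most $3T$ actions and $d=2T+1$, and a target of norm $B$, such that all demonstrations $\xi_1,\dots,\xi_T$ and all rates $\eta_1,\dots,\eta_T\in[0,1]$ give*

$$\mathrm{Gap}\ \ge\ \frac1{1400}\Big(\frac{\sqrt B}{T^{3/4}}+\frac B{r\sqrt T}\Big).$$

*(b) If $r<\infty$, there is a finite one-step MDP and a target of norm $B$ such that, for $w=\theta^*/B$, all such demonstrations and rates give*

$$V_w^{\pi^E}-V_w^{\pi^L}\ \ge\ \frac B{150\,r\sqrt T}.$$

The instance is fixed before the demonstrations and rates are chosen. The bound therefore holds even if the teacher controls the learning rates.

The construction exploits the fact that a teacher cannot demonstrate what *not* to do. The learner must suppress a rare class of bad actions, and this happens only as a side effect of seeing other actions. Informally, accuracy $\epsilon$ requires a total learning rate $\Lambda=\sum_t\eta_t$ of order at least $B/\epsilon$. There are $2T$ equally good actions, and the teacher can show only half of them. The resulting imbalance creates feature error of order $\Lambda/T^{3/2}$ and parameter norm of order $\Lambda/\sqrt T$. These two costs give the two terms.

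### 4.2 Upper Bound for Path Tracking

**Theorem 2.** *Let $B\ge1$, $T\ge B^2$ and $r\in[3B,\infty]$. For every MDP of Section 2 and every target of norm at most $B$, there are $T$ demonstrations after which the MaxEnt-IRL learner satisfies*

$$\mathrm{Gap}\ \le\ 13K^2\,\frac{\sqrt B}{T^{3/4}}+252\,\frac B{r\sqrt T}.$$

*The learning rates lie in $[0,1]$, are nonincreasing, and depend only on $T,B,r,K$. For $T\ge8$, Algorithm 1 finds the demonstrations.*

The bound involves no dimension, condition number, or lower bound on trajectory probabilities. Together, Theorems 1 and 2 show that for $r\ge3B$ and $\epsilon\le c/B$, with $c$ an absolute constant, the worst-case number of demonstrations is

$$\widetilde\Theta\Big(\frac{B^{2/3}}{\epsilon^{4/3}}+\frac{B^2}{r^2\epsilon^2}\Big),$$

where the tilde hides powers of $K$. Up to these factors, enlarging the parameter ball helps until $r$ is of order $\sqrt B\,T^{1/4}$, although a ball of radius $B$ already contains the target.

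### 4.3 Analysis for Difficulty-Score Curricula

**Theorem 3.** *Let $B\ge1$, $T\ge B^2$ and $r\in[B,\infty]$.*

*(a) There is a one-step MDP with $3T$ actions, and a target of norm at most $B$, on which OMN and every monotone teacher give $\mathrm{Gap}\ge B/(6\sqrt T)$. This holds for all nonnegative learning rates.*

*(b) In every deterministic MDP, CUR with the MaxEnt-IRL learner and $\eta_t=B(T+1-t)/(2(T+1)^{3/2})$ gives $\mathrm{Gap}\le4B/\sqrt T$.*

On the instance of part (a) with $r=\infty$, path tracking achieves error $O(\sqrt B\,T^{-3/4}\log^2T)$. An optimal teacher must therefore sometimes provide a demonstration that the two difficulty scores rule out. Part (b) follows from a known last-iterate bound [16], once CUR is recognized as a subgradient method.

## 5 Discussion and Conclusions

We determined the worst-case rate at which a linear MaxEnt-IRL learner with learning rates at most one can be taught to match feature expectations, up to logarithmic factors and, for stochastic transitions, horizon factors. The rate depends on the projection radius, and monotone curricula miss it polynomially when that radius is large.

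The hard instances depend on $T$ and have at least as many features as demonstrations, so a fixed MDP may admit faster asymptotic convergence. The exponent $4/3$ concerns all linear rewards simultaneously, and we have not determined the rate for one known reward when $r=\infty$. Theorem 1 uses the cap on learning rates. It also remains open whether a teacher without knowledge of the update rule can attain the rate, and what the rate is for CrossEnt-BC beyond one-step MDPs.

## A List of Appendices

- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.
- Appendix D proves Theorem 3.

## B Proofs for the Lower Bound

### B.1 Auxiliary Lemma

Fix integers $N\ge2T$ and $m\ge1$, and let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis. The MDP has $N$ *ordinary* actions with features $\mathbf e_1,\dots,\mathbf e_N$, and $m$ *bad* actions, each with feature $\mathbf e_0/B$. The target is $\theta^*=-B\mathbf e_0$. Thus $\pi^E$ gives weight $1$ to each ordinary action and weight $1/e$ to each bad action.

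Fix any demonstrations and rates. Choose a set $D$ of exactly $T$ ordinary actions that contains every ordinary action demonstrated. Let $U$ be the remaining ordinary actions, so $|U|\ge N/2\ge T$. The coordinates in $U$ start equal and receive identical updates. Denote their common value by $-z_t$. Let $-b_t=\theta_t(0)/B$ be the logit of a bad action.

**Lemma 1.** *For all $t\le T+1$,*

$$0\le z_t\le1,\qquad b_t\le\frac{e^2m}{B^2}z_t,\qquad\sum_{i\in D}\theta_t(i)=|U|z_t+B^2b_t.$$

*Proof.* Projection multiplies the parameter by some $\alpha_t\in(0,1]$. Write $\pi_t=\pi_{\theta_t}$ and fix $i\in U$. Then

$$z_{t+1}=\alpha_t\big(z_t+\eta_t\pi_t(i)\big),\qquad b_{t+1}\le\alpha_t\big(b_t+\eta_t\pi_t(\mathrm{bad})/B^2\big).$$

The first claim follows from $\pi_t(i)\le1/|U|\le1/T$.

We prove the second claim by induction. If $b_t\le-1$, then $b_{t+1}\le0$. Otherwise,

$$\pi_t(\mathrm{bad})=me^{z_t-b_t}\pi_t(i)\le e^2m\,\pi_t(i),$$

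and the two recursions preserve the inequality.

For the third claim, the vector $v=(B,1,\dots,1)$ has inner product $1$ with every feature vector. Each update direction is therefore orthogonal to $v$, and $\langle v,\theta_t\rangle=0$ for all $t$. ∎

### B.2 Proof of Theorem 1

Write $\theta,\pi,z,b$ for the values at time $T+1$. Since $2e^2<15$, Lemma 1 gives

$$b>\tfrac12\quad\Longrightarrow\quad z>\frac{B^2}{15m}\quad\text{and}\quad\sum_{i\in D}\theta(i)\ge|U|z.\tag{4}$$

**Part (a).** Take $N=2T$ and $m\le T$. Then

$$\pi^E(D)=\pi^E(U)\ge0.42,\qquad\pi^E(\mathrm{bad})\ge0.155\,m/T.$$

*Case 1: $b\le\frac12$.* We have

$$\frac{\pi(\mathrm{bad})}{\pi(U)}=\frac mTe^{z-b}\ge\sqrt e\,\frac{\pi^E(\mathrm{bad})}{\pi^E(U)}.$$

If $\pi(U)<0.8\,\pi^E(U)$, the unit vector $\mathbf 1_U/\sqrt T$ shows that $\mathrm{Gap}\ge1/(12\sqrt T)$. Otherwise $\pi(\mathrm{bad})\ge1.3\,\pi^E(\mathrm{bad})$, and $\mathbf e_0$ shows that $\mathrm{Gap}\ge0.3\,\pi^E(\mathrm{bad})/B$. Hence

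$$\mathrm{Gap}\ge\min\Big\{\frac1{12\sqrt T},\ \frac m{22BT}\Big\}.\tag{5}$$

*Case 2: $b>\frac12$.* By (4) and Jensen's inequality, the total softmax weight of $D$ is at least $Te^z$. The weight of $U$ is $Te^{-z}$, and that of the bad actions is at most $T$. So $\pi(\mathrm{bad})\le\frac13$. Since $z\le1$,

$$\pi(D)-\pi(U)\ge\tfrac23\tanh z\ge z/2.$$

We test with the unit vector $(\mathbf 1_D-\mathbf 1_U)/\sqrt{2T}$, and we also use $r\ge\|\theta\|\ge z\sqrt T$. This gives

$$\mathrm{Gap}\ge\frac{B^2}{43\,m\sqrt T}\qquad\text{and}\qquad r>\frac{B^2\sqrt T}{15m}.\tag{6}$$

*Choice of $m$.* Let $\epsilon_1=\sqrt B\,T^{-3/4}$ and $\epsilon_2=B/(r\sqrt T)$. Both are at most $T^{-1/2}$, and $BT\epsilon_1\ge1$. Both choices below therefore satisfy $1\le m\le T$.

- If $\epsilon_2\le15\epsilon_1$, take $m=\lceil BT\epsilon_1\rceil\le2BT\epsilon_1$. Since $\epsilon_1^2=BT^{-3/2}$, each of (5) and (6) gives $\mathrm{Gap}\ge\epsilon_1/86$.
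- If $\epsilon_2>15\epsilon_1$, take $m=\lfloor BT\epsilon_2/15\rfloor\ge BT\epsilon_2/30$. The second inequality in (6) then fails, so Case 1 applies and gives $\mathrm{Gap}\ge\epsilon_2/660$.

In both situations, $\mathrm{Gap}\ge(\epsilon_1+\epsilon_2)/1400$.

**Part (b).** Let $\nu=B^2/(30r\sqrt T)\le1/30$ and $m=\lfloor\nu N\rfloor$, with $N$ large. If $b>\frac12$, then (4) gives the contradiction

$$r\sqrt T\ge\sum_{i\in D}\theta(i)>\frac N2\cdot\frac{B^2}{15m}\ge r\sqrt T.$$

Thus $b\le\frac12$. The ordinary actions have total weight at most $N+Te^r$, so

$$\pi(\mathrm{bad})\ge\frac{me^{-1/2}}{me^{-1/2}+N+Te^r}.$$

As $N\to\infty$, the right side tends to $\nu/(\nu+\sqrt e)>0.59\,\nu$. Also $\pi^E(\mathrm{bad})\le\nu/e<0.37\,\nu$. For an $N$ that depends only on $T,B,r$, we obtain

$$V_w^{\pi^E}-V_w^{\pi^L}=\frac{\pi(\mathrm{bad})-\pi^E(\mathrm{bad})}B\ge\frac\nu{5B}=\frac B{150\,r\sqrt T}.\qquad∎$$

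## C Proofs for Path Tracking

### C.1 Auxiliary Lemmas

The first lemma collects standard properties of soft-Bellman policies in the form we need.

**Lemma 2.** *For all $\theta,y,v,f$ and all demonstrations $\xi$:*

*(i) $\nabla_\theta\mu_\theta=\mathbb E_{P_\theta}[\mu^\xi h_\theta^\top]=\Sigma_\theta$ and $v^\top\Sigma_\theta v\le\|v\|_\phi^2$. Moreover, $\|\mu_{\theta+v}-\mu_\theta\|\le\|v\|_\phi$.*

*(ii) The first and second derivatives of $\log P_\theta(\xi)$ in direction $v$ are at most $\kappa\|v\|_\phi$ and $\kappa\|v\|_\phi^2$ in absolute value, respectively.*

*(iii) If $p=P_y\cdot(1+\langle f,h_y\rangle)$ is positive, then it is a distribution with $\mu(p)=\mu_y+\Sigma_yf$. The function $F_p(\theta)=\mathrm{KL}(p\,\|\,P_\theta)$ is convex and $1$-smooth, with gradient $\mu_\theta-\mu(p)$.*

*Proof.* We have $\log\Psi_\theta(\xi)=\sum_\tau[V_\theta(s_\tau)-Q_\theta(s_\tau,a_\tau)]$. This differs from $-\log P_\theta(\xi)$ by a term independent of $\theta$. The sum telescopes in expectation:

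$$\mathbb E_{P_y}[\log\Psi_\theta]=V_\theta(s_0)-\langle\theta,\mu_y\rangle.\tag{7}$$

(i) Differentiate (7) once and twice in $\theta$, and set $y=\theta$. The identities $\mathbb E_{P_\theta}[h_\theta]=0$ and $-\mathbb E_{P_\theta}[\nabla h_\theta]=\Sigma_\theta$ give $\nabla V_\theta(s_0)=\mu_\theta$ and $\nabla^2V_\theta(s_0)=\Sigma_\theta$. Differentiating $\mu_\theta$ directly gives $\mathbb E_{P_\theta}[\mu^\xi h_\theta^\top]$. By Cauchy–Schwarz,

$$v^\top\Sigma_\theta v=\mathbb E_{P_\theta}[\langle v,\mu^\xi\rangle\langle v,h_\theta\rangle]\le\|v\|_\phi\,(v^\top\Sigma_\theta v)^{1/2}.$$

This proves the quadratic bound, and hence $\Sigma_\theta\preceq I$. It follows that $\|\Sigma_\theta v\|\le\|v\|_\phi$, which we integrate along a segment.

(ii) Apply (i) with each state as the start state. The directional derivatives of $V_\theta(s)$ and $Q_\theta(s,a)$ are expected sums of at most $H$ terms $\langle v,\phi\rangle$, so they are bounded by $\|v\|_\phi$. Their second derivatives lie in $[0,\|v\|_\phi^2]$. Summing over $H$ steps proves the claim with $\kappa=2H$. For deterministic transitions, $\log P_\theta(\xi)=\langle\theta,\mu^\xi\rangle-V_\theta(s_0)$, which gives $\kappa=2$.

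(iii) The mass and mean of $p$ follow from $\mathbb E_{P_y}[h_y]=0$ and (i). Add to (7) its derivative in $y$ along $f$. The result is $\mathbb E_p[\log\Psi_\theta]=V_\theta(s_0)-\langle\theta,\mu(p)\rangle$, and this equals $F_p(\theta)$ up to an additive constant. ∎

**Lemma 3 (tracking).** *Let $y_0,\dots,y_\ell$ be a fixed $\eta$-admissible path, with $1\le\ell\le T$ and $0<\eta\le K^{-2}$. Let $J$ be a fixed symmetric matrix of operator norm at most one. Start the unprojected learner at $\theta_0=y_0$ with rate $\eta$. Sample from (2), and abort if $\|u_t\|_\phi>M$. With probability at least $1/4$, the run does not abort and*

$$\max_t\|\theta_t-y_t\|\le2\eta\sqrt\ell,\qquad\|\theta_\ell-y_\ell\|_\phi\le M\eta,\qquad\|J(\theta_\ell-y_\ell)\|_\phi\le M\eta.$$

*Proof.* *The sampling rule is valid.* Suppose that $\|u_t\|_\phi\le M$. The factor multiplying $q_t$ in (2) lies in $[\frac12,\frac32]$. By Lemma 2(ii) and admissibility,

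$$|P_{\theta_t}-P_{y_t}|\le(e^{K\eta}-1)P_{y_t}\le\tfrac14P_{y_t}\le\tfrac12q_t.$$

So $0\le\tilde q_t\le2q_t$. The total mass of $\tilde q_t$ is one.

*The error recursion is linear.* Put $c=1/(4M)$ and $C_t=\mathrm{Cov}_{q_t}(\mu^\xi)$. The matrices $C_t$ are deterministic and satisfy $0\preceq C_t\preceq I$. From (2),

$$\mu(\tilde q_t)=\mu(q_t)-cC_tu_t+\mu_{\theta_t}-\mu_{y_t}.$$

Subtracting the path update from the learner update yields

$$u_{t+1}=(I-cC_t)u_t+\zeta_t,\qquad\zeta_t=\mu^{\xi_t}-\mu(\tilde q_t).\tag{8}$$

Given the past, $\zeta_t$ has mean zero, $\|\zeta_t\|\le2$ and $\mathbb E\|\zeta_t\|^2\le1$. Its conditional covariance is at most the second moment of $\mu^\xi-\mu(q_t)$ under $\tilde q_t$, and hence at most $2C_t$. After an abort, we continue (8) with $\zeta_t=0$. This preserves all these properties.

*Concentration.* Fix $t\ge1$ and a vector $w$ with $\|w\|\le1$. Define deterministic vectors by $w_{t-1}=w$ and $w_{j-1}=(I-cC_j)w_j$. Then $\langle w,u_t\rangle=\sum_{j<t}\langle w_j,\zeta_j\rangle$. Since $(I-cC_j)^2\preceq I-cC_j$,

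$$c\,w_j^\top C_jw_j\le\|w_j\|^2-\|w_{j-1}\|^2.$$

The conditional variances therefore sum to at most $2/c=8M$.

Freedman's inequality [17] states that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2v+2ab/3))$. Thus

$$\Pr\big(|\langle w,u_t\rangle|>M\big)\le2e^{-M/18}=\frac1{4|\mathcal S||\mathcal A|T}.$$

Apply this to every $w=H\phi(s,a)$ at times $1,\dots,\ell$, and to every $w=HJ\phi(s,a)$ at time $\ell$. There are at most $2T|\mathcal S||\mathcal A|$ events, so with probability at least $1/2$ none occurs. In that case the run does not abort, and the last two bounds hold.

Finally, $\|u_t\|^2+\ell-t$ is a nonnegative supermartingale with initial value $\ell$. By the maximal inequality, $\Pr(\max_t\|u_t\|^2>4\ell)\le1/4$. A union bound completes the proof. ∎

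**Facts about gradient descent.** Let $F\ge0$ be convex and $1$-smooth, and run gradient descent with step $\alpha\le1$. We use the following standard facts. Each step decreases $F$ by at least $\frac\alpha2\|\nabla F\|^2$. The gradient norm and the distance to any minimizer $y^*$ are nonincreasing. Also, $F(y_j)-F(y^*)\le\|y_0-y^*\|^2/(2\alpha j)$. The first two facts and Cauchy–Schwarz give

$$\|\nabla F(y_n)\|^2\le\frac{2F(y_0)}{\alpha n},\qquad\sum_{t<n}\|y_{t+1}-y_t\|\le\sqrt{2\alpha nF(y_0)}.\tag{9}$$

**Lemma 4 (repair).** *Let $0<\eta\le K^{-2}$, and suppose that $\|x\|_\phi\le2M\eta$ and $\|J_yx\|_\phi\le2M\eta$. Then the repair path from $y+x$ is $\eta$-admissible and stays within distance $\|x\|+\eta\sqrt n$ of $y$. Its endpoint $y^+$ satisfies*

$$\|\mu_{y^+}-\mu_y\|\le3K^{3/2}\eta/\sqrt n.$$

*Proof.* Write $\Sigma=\Sigma_y$, $f=J_yx$, $a(\xi)=\langle f,h_y(\xi)\rangle$ and $\rho=2K\eta\le1/5$. Lemma 2(ii) gives $|a|\le\rho$.

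*First half.* The path is $y_t=y+x-(t/n)(x-f)$, and $x-f=\Sigma f/\lambda$. Define

$$q_t=P_{y_t}-\frac{aP_y}{\lambda\eta n}.$$

This has total mass one, and Lemma 2(i) gives

$$\eta(\mu(q_t)-\mu_{y_t})=-\frac{\Sigma f}{\lambda n}=y_{t+1}-y_t.$$

Since $\|y_t-y\|_\phi\le2M\eta$, we have $P_y\le e^\rho P_{y_t}\le\frac54P_{y_t}$. Also $|a|/(\lambda\eta n)\le\frac25$. Hence $q_t\ge\frac12P_{y_t}$, so this half is admissible. It stays within distance $\|x\|$ of $y$, because $\|f\|\le\|x\|$.

*Second half.* Let $p=(1+a)P_y$. For $s\ge0$ we have $\lambda\sqrt s/(s+\lambda)\le\sqrt\lambda/2$. With Lemma 2 and $M\le K/2$, this gives

$$\|\mu(p)-\mu_y\|=\|\Sigma f\|\le\frac{\sqrt\lambda}2\|\Sigma^{1/2}x\|\le M\eta\sqrt\lambda\le\frac{2K^{3/2}\eta}{\sqrt n}.\tag{10}$$

Taylor's theorem and Lemma 2(ii) give the pointwise bounds

$$\Big|\log\frac{P_{y+f}}{P_y}-a\Big|\le\frac\kappa2\|f\|_\phi^2\le\frac{\rho^2}4,\qquad|\log(1+a)-a|\le\frac{a^2}{2(1-|a|)}\le\frac{5\rho^2}8.$$

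Therefore $|p/P_{y+f}-1|\le e^{7\rho^2/8}-1\le\rho^2$. Since KL divergence is at most $\chi^2$ divergence, $F_p(y+f)\le\rho^4$.

The second half is a descent path, so it is admissible. It is gradient descent on $F_p$ with step $\eta/2$. By (9), $\sqrt\eta\le1/K$ and $K\ge64$,

$$\|\mu_{y^+}-\mu(p)\|\le\frac{2\rho^2}{\sqrt{\eta n}}=\frac{8K^2\eta^{3/2}}{\sqrt n}\le\frac{K^{3/2}\eta}{\sqrt n}.$$

Adding (10) proves the endpoint bound. By (9) again, the length of this half is at most $\rho^2\sqrt{\eta n}=4K^2\eta^{3/2}\cdot\eta\sqrt n\le\eta\sqrt n$. ∎

### C.2 Proof of Theorem 2

For $T<8$, use zero learning rates. The bound holds because $\mathrm{Gap}\le2$.

Let $T\ge8$. Then $4L\le T$ and $L\le\log(8T)\le K/36$, so $n\ge T/(8L)\ge4T/K$. Since $T\ge B^2$, every rate is at most $K^{-2}$. We analyze the unprojected learner, and check at the end that it stays in $\Theta$.

Let $y^{(k)}$ be the endpoint of the path in phase $k$, and let $y^{(k)}+x^{(k)}$ be the learner's parameter at that time. Lemma 3 with $J=J_{y^{(k)}}$ gives

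$$\|x^{(k)}\|_\phi,\ \|J_{y^{(k)}}x^{(k)}\|_\phi\le M\bar\eta_k,\qquad\|x^{(k)}\|\le2\bar\eta_k\sqrt T.$$

This choice of $J$ is allowed because the path is fixed before the phase is sampled. As $\bar\eta_k=2\bar\eta_{k+1}$, the first two bounds are the hypotheses of Lemma 4 for the next phase. By induction, both lemmas apply throughout.

**Phase 0.** The path is gradient descent on $F=F_{P_{\theta^*}}$, with step $\alpha=\bar\eta_0/2$, for $n_0=T-2nL\ge T/2$ steps. The minimum of $F$ is zero, attained at $\theta^*$. Hence the path has norm at most $2B$. For $j=\lfloor n_0/2\rfloor$ we have $F(y_j)\le B^2/(2\alpha j)$. Applying (9) to the remaining steps gives

$$\|\mu_{y^{(0)}}-\mu_{\theta^*}\|\le\frac B{\alpha\sqrt{j(n_0-j)}}\le\frac{3B}{\alpha n_0}\le\frac{12B}{\bar\eta_0T}.$$

**Total error.** We have $\sum_{k\ge1}\bar\eta_k\le\bar\eta_0$ and $\bar\eta_L\le\bar\eta_0/\sqrt T$. Lemmas 4 and 2(i) give

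$$\mathrm{Gap}\le\frac{12B}{\bar\eta_0T}+\sum_{k=1}^L\frac{3K^{3/2}\bar\eta_k}{\sqrt n}+M\bar\eta_L\le\frac{12B}{\bar\eta_0T}+\frac{2K^2\bar\eta_0}{\sqrt T}.$$

By the definition of $\bar\eta_0$, this is at most $(12K^2+2)\sqrt B\,T^{-3/4}+252B/(r\sqrt T)$, which implies the stated bound.

**The projection is inactive.** By Lemma 4, the path in phase $k\ge1$ stays within distance

$$2\bar\eta_{k-1}\sqrt T+\bar\eta_k\sqrt n\le5\bar\eta_k\sqrt T$$

of $y^{(k-1)}$. So every path has norm at most $2B+5\bar\eta_0\sqrt T$. The learner is always within $2\bar\eta_0\sqrt T$ of its path. Its norm is therefore at most

$$2B+7\bar\eta_0\sqrt T\le2B+r/3\le r.\qquad∎$$

## D Proofs for Difficulty-Score Curricula

### D.1 Proof of Theorem 3

**Part (a).** Take $T$ *ordinary* actions with features $\mathbf e_1,\dots,\mathbf e_T$. Take also $2T$ *signed* actions, half with feature $\mathbf e_0$ and half with feature $-\mathbf e_0$. Let

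$$\delta=\frac B{\sqrt{2T}},\qquad\theta^*=\delta\Big(\tfrac12\mathbf e_0+\sum_{i=1}^T\mathbf e_i\Big).$$

Then $\|\theta^*\|\le B$ and $\delta\le1/\sqrt2$.

We show by induction that $\theta_t(0)=0$. Suppose this holds at time $t\le T$. By symmetry, $\mu_{\theta_t}(0)=0$. Some ordinary action $i$ has not yet been demonstrated, and it satisfies $\theta_t(i)\le0$.

Action $i$ has target logit $\delta$ and learner logit at most $0$. A signed action has target logit $\pm\delta/2$ and learner logit $0$. So $i$ is strictly easier for the teacher and at least as hard for the learner. A monotone teacher therefore provides an ordinary action.

All features have unit norm. Hence, for $\eta_t>0$, OMN maximizes $\langle\theta^*-\theta_t+\eta_t\mu_{\theta_t},\phi(a)\rangle$. This quantity is at least $\delta$ for action $i$ and equals $\pm\delta/2$ for a signed action. So OMN also provides an ordinary action. If $\eta_t=0$, the parameter does not move.

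In every case, $\theta_{t+1}(0)=0$. Consequently $\mu_{\theta_{T+1}}(0)=0$, and

$$\mathrm{Gap}\ge\mu_{\theta^*}(0)=\frac{2\sinh(\delta/2)}{2\cosh(\delta/2)+e^\delta}\ge\frac\delta{4.2}\ge\frac B{6\sqrt T}.$$

**Part (b).** For deterministic transitions, $\log\Psi_\theta(\xi)=-\log P_\theta(\xi)=V_\theta(s_0)-\langle\theta,\mu^\xi\rangle$. The function

$$\Phi(\theta)=\max_\xi\log\frac{\Psi_\theta(\xi)}{\Psi^E(\xi)}=\max_\xi\log\frac{P_{\theta^*}(\xi)}{P_\theta(\xi)}$$

is thus convex, $2$-Lipschitz and nonnegative, with $\Phi(\theta^*)=0$. CUR selects a maximizing $\xi_t$. So $\mu_{\theta_t}-\mu^{\xi_t}$ is a subgradient of $\Phi$, and (1) is projected subgradient descent.

We apply Theorem 5.1 of Zamani and Glineur [16]. It concerns a convex function with subgradients bounded by $G$ on a closed convex set, started within distance $B$ of a minimizer. With steps $B(T+1-t)/(G(T+1)^{3/2})$, the last iterate has suboptimality at most $GB/\sqrt{T+1}$.

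Taking $G=2$ gives $\Phi(\theta_{T+1})\le2B/\sqrt T$. Since $P_\theta\ge e^{-\Phi(\theta)}P_{\theta^*}$ pointwise,

$$\mathrm{Gap}\le\sum_\xi\big|P_{\theta^*}(\xi)-P_{\theta_{T+1}}(\xi)\big|\le2\big(1-e^{-\Phi(\theta_{T+1})}\big)\le\frac{4B}{\sqrt T}.\qquad∎$$
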